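# Expected Utility in Bayesian Action-Graph Games with Independent Types: Short Proofs for Counting and Separative Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian action-graph games (BAGGs) describe Bayesian games compactly. Jiang and Leyton-Brown's main theorem about them states that expected utility is computable in polynomial time when types are independent and function nodes are contribution-independent. For counting function nodes, we replace their dynamic-programming proof by a single closed formula. We also give a short, self-contained proof for all efficiently computable *separative* operators, including sum, maximum, minimum and OR. Some restriction is needed: with arbitrary operators, and utility tables that list only feasible configurations, the statement is false unless P = NP. For arbitrary efficiently computable operators we prove a time bound with one extra parameter. That bound is polynomial whenever the earlier algorithm is.

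## 1 Introduction

Algorithms for finding Bayes-Nash equilibria spend much of their time computing expected utilities. A compact game representation is therefore most useful when expected utility can be computed without expanding it. For BAGGs, the main guarantee of this kind is Theorem 9 of Jiang and Leyton-Brown [7]. It asserts polynomial running time for every contribution-independent BAGG with independent types.

The known proof sums out the types and applies the dynamic program for action-graph games [6, 8].[^1] This program adds the players one at a time and stores the distribution of the *partial configuration* produced so far. Its analysis needs the partial configurations to be no more numerous than the entries of the utility table. That holds for cancellative operators such as addition. Beyond them there are two obstacles. First, the bound fails exponentially already for the maximum operator (Example 4). Second, for unrestricted operators the problem itself is #P-hard (Theorem 8).

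**We therefore do not prove the statement in its literal generality, where it is false unless P = NP.** Assuming independent types and efficiently computable operators, we prove the following.

- For counting function nodes, the case on which [7] concentrates, expected utility has a closed formula that can be evaluated in polynomial time (Theorem 3). The proof needs no recurrence, induction or partial configurations.
- For separative operators, expected utility is computable in polynomial time (Theorem 6). The idea is to start the recurrence from a full configuration instead of the empty one.
- For all operators, it is computable in polynomial time multiplied by a parameter $K$, which never exceeds the number of partial configurations (Theorem 7). So if the size of a BAGG is redefined to count partial configurations, the statement of [7] follows for all operators.

The first proof simplifies the earlier one outright. The other two reuse the earlier recurrence, and we do not claim that they are shorter than its analysis for cancellative operators. They cover cases in which that analysis fails.

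Several ingredients come from earlier work. Summing out the types and recurrence (3) are due to Jiang and Leyton-Brown [6, 7]. Encoding exponent vectors by products of primes is familiar from sparse interpolation [2]. Separativity comes from Hewitt and Zuckerman [3]. The partial order we use is Abian's [1], whose semigroup versions are also known (see [10] for related orders). The closest algorithmic work is that of Kaski, Koivisto and Nederlof [9]. They use homomorphisms and Möbius inversion to avoid large intermediate tables, in particular for set union. The halving step in Theorem 7 is the partial-identification argument used by Wigderson and Yehudayoff [12]. We know of no earlier use of a full configuration as the starting point, and of no earlier record of the two obstacles.

## 2 Preliminaries

### 2.1 Bayesian Action-Graph Games

We recall the parts of the model of [7] that we need.

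**Definition 1.** *A BAGG has players $1,\dots,n$, type sets $\Theta_j$, a type distribution $P$, and a directed graph on action nodes $\mathcal A$ and function nodes. Player $j$ of type $\theta_j$ chooses an action from $A_{j,\theta_j}\subseteq\mathcal A$. An action profile is an element of $\prod_j A_j^\cup$, where $A_j^\cup=\bigcup_{\theta_j}A_{j,\theta_j}$. Under a profile, the value of an action node is the number of players choosing it, and the value of a function node $p$ is a function $f^p$ of the values of its in-neighbors $\nu(p)$. A player who chooses $\alpha$ receives $u^\alpha(c)$, where the configuration $c$ is the vector of values on $\nu(\alpha)$. The domain $C^{(\alpha)}$ of $u^\alpha$ consists of the configurations of those profiles in which some player chooses $\alpha$.*

**Definition 2.** *A function node $p$ is contribution-independent if $\nu(p)\subseteq\mathcal A$ and there are a commutative, associative operator $*$ and integer weights on $\nu(p)$ with the following property. Under each profile $a$, the value of $p$ is the $*$-product of the weights of $a_j$ over all players $j$ with $a_j\in\nu(p)$. A counting node has operator $+$ and all weights $1$. A BAGG is contribution-independent if all its function nodes are.*

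The empty product is the identity element $e$, which is adjoined if the operator lacks one. The input lists each $c\in C^{(\alpha)}$ together with $u^\alpha(c)$. Independent types are given by their marginals. All numbers are rational, and the strategy profile is part of the input.

Operators are always assumed to be *efficiently computable*: products of at most $2n$ weights have polynomial length, and each multiplication used to form them takes polynomial time.

### 2.2 Expected Utility

Let $\sigma_j(\beta\mid\theta_j)$ be the probability that player $j$ of type $\theta_j$ chooses $\beta$. By linearity and renumbering, it suffices to compute the expected utility $U$ of player 1 when she has a given type and chooses a given action $\alpha$. Write $C=C^{(\alpha)}$, $m=|C|$ and $u=u^\alpha$.

Because the types are independent, so are the actions $a_1,\dots,a_n$. Their distributions are

$$q_1(\alpha)=1,\qquad q_j(\beta)=\sum_{\theta_j}P(\theta_j)\,\sigma_j(\beta\mid\theta_j)\quad(j>1).$$

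Treat an action node as a node that counts a single action. Vectors of values on $\nu(\alpha)$ then form a commutative monoid $M$ under the coordinatewise operators, which we write multiplicatively. Let $w(\beta)\in M$ list the weights of action $\beta$, with the identity at nodes to which $\beta$ does not contribute. By Definition 2, the configuration is a product of independent factors $X_j=w(a_j)$:

$$X=X_1\cdots X_n\in C,\qquad U=\sum_{c\in C}u(c)\Pr[X=c].\tag{1}$$

## 3 Computing Expected Utility

### 3.1 BAGGs with counting function nodes

The expectation of a product of independent numbers is the product of their expectations. We write the utility as a short sum of such products.

**Theorem 3.** *For BAGGs with independent types whose function nodes, if any, are counting nodes, expected utility is computable in polynomial time.*

*Proof.* Assign the first $|\nu(\alpha)|$ primes $\pi_v$ to the nodes $v\in\nu(\alpha)$, and put $z(x)=\prod_v\pi_v^{x_v}$. The map $z$ is injective, and $z(X)=\prod_j z(X_j)$. Let $g(t)=\sum_{k<m}g_kt^k$ be the interpolating polynomial with $g(z(c))=u(c)$ for all $c\in C$. By independence,

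$$U=E[g(z(X))]=\sum_{k=0}^{m-1}g_k\prod_{j=1}^n\ \sum_{\beta\in A_j^\cup}q_j(\beta)\,z(w(\beta))^k.\tag{2}$$

Counts are at most $n$, so each $z(c)$ has polynomially many bits. Hence Lagrange's formula for $g$, and then (2), can be evaluated exactly in polynomial time. $\square$

### 3.2 BAGGs with separative function nodes

For any $s\in M$, the distribution $P_j$ of $sX_1\cdots X_j$ satisfies

$$P_0(s)=1,\qquad P_j(y)=\sum_{x,\beta\,:\,x\,w(\beta)=y}P_{j-1}(x)\,q_j(\beta).\tag{3}$$

If every $P_j$ has at most $L$ nonzero entries, looping over the pairs $(x,\beta)$ computes $P_n$ in $O(n|\mathcal A|L)$ *steps*. A step is a multiplication in $M$, an arithmetic operation or a dictionary access. For the starting points used below, each step takes polynomial time. Indeed, only products of at most $2n$ weights occur, and all probabilities are multiples of $D^{-n}$, where $D$ is a common denominator of the $q_j(\beta)$.

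The earlier algorithm takes $s=e$. This can take exponential time, however the players are ordered.

**Example 4.** *Player 1 has the single action $\alpha$. Each of $r\ge2$ other players mixes uniformly between two actions of her own, yes and no. For every ordered pair $(j,l)$ of distinct such players, $\alpha$ has a neighbor with operator $\max$ on $\{0,1\}$. This node has three in-neighbors, each of weight 1: both actions of $j$, and the yes action of $l$. The other action nodes have no in-neighbors.*

Every function node ends at 1, so $m=1$ and the BAGG has size polynomial in $r$. Let $j$ be the last of the $r$ players to be processed. Just before her turn, node $(j,l)$ records the choice of $l$. There are thus $2^{r-1}$ partial configurations.

Starting from $s\in C$ avoids this growth. The following condition ensures that the distribution of $X$ can still be recovered.

**Definition 5.** *A commutative, associative operator is separative if $x^2=xy=y^2$ implies $x=y$.*

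Cancellative operators, such as addition and addition modulo an integer, are separative. So are idempotent operators, such as max, min, OR and AND. Adjoining an identity and combining operators coordinatewise both preserve the property.

**Theorem 6.** *For contribution-independent BAGGs with independent types and efficiently computable separative operators, $U$ is computable in $O(n|\mathcal A|m^2)$ steps, and hence in polynomial time.*

*Proof.* Fix $c\in C$, and write $c=w(b_1)\cdots w(b_n)$ for some profile $b$. The algorithm does not need to find $b$. For $j\ge1$, commutativity gives

$$cX_1\cdots X_j=w(b_1)\cdots w(b_j)\cdot\big[X_1\cdots X_j\,w(b_{j+1})\cdots w(b_n)\big].\tag{4}$$

The bracket is the configuration of a profile in which player 1 chooses $\alpha$, so it lies in $C$. The left side therefore takes at most $m$ values. Running (3) from $s=c$ gives, in $O(n|\mathcal A|m)$ steps,

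$$F(c):=\Pr[cX=c^2]=\sum_{d\in C,\ d\preceq c}\Pr[X=d],\qquad\text{where } d\preceq c \text{ means } cd=c^2.$$

The relation $\preceq$ is a partial order on $M$. It is reflexive, and its antisymmetry is exactly separativity. For transitivity, suppose $x\preceq d\preceq c$. Then $c^2x=cdx=cd^2=c^3$. Hence $(cx)^2$, $(cx)c^2$ and $(c^2)^2$ all equal $c^4$, and separativity gives $cx=c^2$.

Sort $C$ topologically by $\preceq$, and compute from the bottom up

$$\Pr[X=c]=F(c)-\sum_{d\in C,\ d\prec c}\Pr[X=d].$$

This takes $O(m^2)$ further steps, and (1) gives $U$. $\square$

### 3.3 BAGGs with arbitrary operators

Let $S\subseteq\nu(\alpha)$ be any given set of nodes with separative operators, and call the other nodes of $\nu(\alpha)$ *exceptional*. Write $x_T$ for the restriction of $x\in M$ to a set $T$ of nodes. Let $K$ be the largest support size of $(X_1\cdots X_j)_T$, over all $j$ and all sets $T$ of at most $\log_2m$ exceptional nodes.

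**Theorem 7.** *For every contribution-independent BAGG with independent types and efficiently computable operators, $U$ is computable in time $K$ times a polynomial in the input size.*

*Proof.* Let $R\subseteq C$ be the set of configurations whose probabilities are still unknown. It suffices to find one more probability whenever $R$ is nonempty.

Begin with $R'=R$ and $T=\emptyset$. While some exceptional node takes more than one value on $R'$, add it to $T$ and keep only the members of $R'$ that have a least frequent of these values. Each round at least halves $R'$ and leaves it nonempty, so $|T|\le\log_2m$.

The members of $R'$ now differ only on $S$. Choose $c\in R'$ with $c_S$ minimal under $\preceq$. Then $c$ is the only $d\in R$ satisfying

$$d_S\preceq c_S\quad\text{and}\quad d_T=c_T.\tag{5}$$

Run (3) on the coordinates $S\cup T$, starting from $(c_S,e)$. Identity (4) holds for all operators, so at each stage the $S$-part takes at most $m$ values. The $T$-part takes at most $K$ values. Thus in $O(n|\mathcal A|mK)$ steps we obtain $P_n(c_S^2,c_T)$, the probability that $X$ satisfies (5). Subtracting the known probabilities of the other solutions of (5) in $C$ leaves $\Pr[X=c]$. $\square$

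The parameter $K$ is at most the size of the largest table that (3) builds from $s=e$. So this algorithm is polynomial whenever the earlier one is.

If every exceptional operator acts on at most $\rho$ elements, including the identity, then $K\le m^{\log_2\rho}$. The running time is then polynomial for constant $\rho$, as with counters that saturate at a fixed threshold. When the exceptional operators are given by multiplication tables, it is $\Lambda^{O(\log\Lambda)}$ on inputs of size $\Lambda$.

## 4 Hardness for Unrestricted Operators

We now show that the statement of [7] needs a restriction, even if the size of the BAGG includes full tables for its function nodes. We use two published facts.

- Counting the satisfying assignments of a 3-CNF formula is #P-hard [11].
- Under the Exponential Time Hypothesis (ETH), satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ [4].

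**Theorem 8.** *Consider contribution-independent BAGGs with one type per player, whose utility tables are indexed by the sets $C^{(\alpha)}$.*

*(a) If operators are given by polynomial-time programs, computing expected utility is #P-hard, even with one function node.*

*(b) If all operators and all functions $f^p$ are given by full tables, then under ETH expected utility cannot be computed in time $\Lambda^{o(\log\Lambda)}$, where $\Lambda$ is the input size.*

*Proof.* Take a 3-CNF formula with $\ell$ clauses in which $r$ variables occur. For a parameter $k\le\ell$, split the clauses into $k$ nonempty groups, each of size at most $\lceil\ell/k\rceil$.

Player 1 has the single action $\alpha$. Each variable is a player with actions *true* and *false*. Each group $t$ has a switch player with actions *on*, *off* and *test*. All action sets are disjoint.

Let $V_t$ consist of the switch and the variables of group $t$, so that $2\le|V_t|\le3\lceil\ell/k\rceil+1$. Define a bit $h_t$ from the actions of $V_t$. It is 1 if the switch plays *on*, and 0 if the switch plays *off*. Under *test*, it is 1 exactly when all clauses of the group are satisfied.

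We realize $h_t$ by a contribution-independent node $p_t$ whose in-neighbors are the actions of $V_t$. Call an assignment of actions to a nonempty proper subset of $V_t$ a *fragment*. The operator acts on the fragments and on three further symbols $0,1,\bot$. The product of two fragments with disjoint domains is their union, replaced by its value under $h_t$ if it covers $V_t$. Every other product is $\bot$.

This operator is commutative. It is also associative. Under either bracketing, a triple product is $\bot$ unless the factors are fragments with pairwise disjoint domains. In that case it is their union, evaluated by $h_t$ if it covers $V_t$.

Adjoin an identity, and encode the $O(4^{|V_t|})$ elements as integers of $O(|V_t|)$ bits. Let the weight of an action be the fragment that assigns it to its player. Under every profile, the value of $p_t$ is then $h_t$.

Set $\nu(\alpha)=\{p_1,\dots,p_k\}$. The switches make every bit vector feasible, so $C^{(\alpha)}=\{0,1\}^k$. Let $u^\alpha$ be 1 on the all-ones vector and 0 elsewhere. The other action nodes have no in-neighbors and utility 0. When the variables mix uniformly and the switches play *test*, $2^rU$ is the number of satisfying assignments.

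For (a), take $k=1$. The BAGG, including the program for its operator, can be constructed in time polynomial in $\ell$.

For (b), take $k=\lceil\sqrt\ell\rceil$. All tables can then be written in time $2^{O(\sqrt\ell)}$. An algorithm running in time $\Lambda^{o(\log\Lambda)}$ would therefore decide satisfiability in time $2^{o(\ell)}$. $\square$

Thus for tabulated operators the bound $\Lambda^{O(\log\Lambda)}$ of Section 3.3 is optimal under ETH, up to the constant in the exponent.

[^1]: The proof appears in the supplementary material of [7]; see also [5]. Our description of it is from memory, and none of our proofs depends on that description.
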